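\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\N}{\mathcal N}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Minimal Controllability of Conjunctive Boolean Networks is 3-Approximable and Unique-Games-Hard to Approximate Below $5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss, Margaliot and Even proved that it is NP-hard to make a conjunctive Boolean network controllable with the fewest control inputs, and asked for an efficient algorithm with an approximation guarantee. We give a polynomial-time $3$-approximation algorithm, and prove that, under the Unique Games Conjecture, every fixed ratio below $5/2$ is NP-hard to achieve. For networks whose only cycles are self-loops we obtain the ratio $1+\sqrt2$, and hardness below $2$ under the same conjecture. We also show that for a network with $n$ state-variables one can decide in time $10^c n^{O(1)}$ whether $c$ control inputs suffice.
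\end{abstract}

\section{Introduction}
In a large network only a few of the state-variables can be fitted with actuators. One would therefore like to find a smallest set of variables whose actuation makes the network controllable. When this is intractable, the next question is how many superfluous actuators an efficient method must use.

For linear time-invariant systems of dimension $n$, Olshevsky~\cite{Ols} showed that the best ratio achievable in polynomial time is of order $\log n$, unless P$=$NP. Much less is known for Boolean networks, a standard model of gene regulation, whose control is NP-hard in general~\cite{Aku}.

We study \emph{conjunctive Boolean networks}~(CBNs). A CBN is specified by its \emph{dependency graph}, a digraph $G=(V,E)$ with $n$ nodes in which every node $w$ has a non-empty set $\N_{in}(w)$ of in-neighbors. Its Boolean state-variables evolve by
\begin{equation}\label{eq:cbn}
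X_w(k+1)=\prod_{u\in\N_{in}(w)}X_u(k),\qquad w\in V.
\end{equation}
To \emph{control} a node $w$ is to replace its equation by $X_w(k+1)=U_w(k)$, where $U_w$ is an independent input. We call $I\subseteq V$ a \emph{control set} if, once the nodes of $I$ are controlled, every state can be steered to every other state.

\begin{problem}\label{prob:min}
Given a CBN with dependency graph $G$, find a control set of the smallest possible size. This size is denoted by $\opt(G)$.
\end{problem}

\begin{example}
Consider the CBN
\begin{align*}
X_1(k+1)&=X_4(k), & X_2(k+1)&=X_1(k),\\
X_3(k+1)&=X_1(k), & X_4(k+1)&=X_2(k)X_3(k).
\end{align*}
Unless node $2$ or node $3$ is controlled, $X_2(k)=X_3(k)$ for all $k\geq1$. If only one of these nodes is controlled, then an uncontrolled cycle remains, and its variables never leave the all-zero state. The set $\{1,3\}$ is a control set, so $\opt(G)=2$.
\end{example}

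Weiss, Margaliot and Even~\cite{WME} characterized control sets and proved that Problem~\ref{prob:min} is NP-hard. They proposed the design of an approximation algorithm with a guarantee as a research problem. Their reduction, from the dominating set problem, produces networks in which every cycle is a self-loop. We call such networks \emph{feedforward}. At least half of the nodes in their instances must be controlled, so these instances cannot exclude the ratio $2$.

Gao, Chen and Ba\c{s}ar~\cite{GCB} also gave a graph-theoretic criterion for controllability of CBNs. Zhu et al.~\cite{Zhu} proved NP-hardness of the related minimal strong structural controllability problem, by a reduction from vertex cover. Extremal bounds on the number of control nodes under degree constraints appear in~\cite{Sun,Fok}. We know of no earlier constant-factor approximation algorithm for Problem~\ref{prob:min}, and of no explicit inapproximability ratio.

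The closest graph problem is that of deleting few vertices so as to leave an induced matching. It has linear kernels and single-exponential algorithms~\cite{LX,LX2}. Problem~\ref{prob:min} combines a constraint of this kind with a directed feedback vertex set constraint. Under the Unique Games Conjecture~(UGC), the latter problem alone is NP-hard to approximate within any constant~\cite{Sve}. The combination turns out to be easier to approximate.

Our contributions are the following.
\begin{enumerate}
\item Under the UGC, Problem~\ref{prob:min} is NP-hard to approximate within $5/2-\varepsilon$ for every fixed $\varepsilon>0$, even for strongly connected networks (Thm.~\ref{thm:hard}).
\item Problem~\ref{prob:min} has a deterministic polynomial-time $3$-approximation algorithm (Thm.~\ref{thm:three}). This answers the question of~\cite{WME}.
\item For feedforward networks the ratio $1+\sqrt2$ is achievable (Thm.~\ref{thm:ffalg}). The ratio $\sqrt2-\varepsilon$ is NP-hard, and under the UGC so is $2-\varepsilon$ (Thm.~\ref{thm:ffhard}).
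\item A control set of size at most $c$, if one exists, can be found in time $10^c n^{O(1)}$ (Thm.~\ref{thm:fpt}).
\end{enumerate}
Since $1+\sqrt2<5/2$, feedback makes the problem strictly harder to approximate, assuming the UGC and P$\neq$NP. A proof of the UGC is given in the recent preprint~\cite{UGT}. Granting that result, all our hardness statements are plain NP-hardness results. We nevertheless state the hypothesis wherever it is used.

Section~\ref{sec:pre} collects the known results that we need. Section~\ref{sec:main} contains the new results and their proofs, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Digraphs may have self-loops, and a self-loop counts as a cycle. An arc $(u\to w)$ has \emph{tail} $u$ and \emph{head} $w$. The set of out-neighbors of $u$ is $\N_{out}(u)$. The subgraph induced by $S$ is $G[S]$, and $G-I:=G[V\setminus I]$. We write $x^+:=\max\{x,0\}$. A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a solution of size at most $\rho$ times the optimum.

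Let $S\subseteq V$ and $w\in S$. A node $u\in V$ is a \emph{witness} for $w$ (with respect to $S$) if
\[
\N_{out}(u)\cap S=\{w\}.
\]
The witness may lie inside or outside $S$. No node is a witness for two different nodes. We call $S$ \emph{free} if $G[S]$ is acyclic and every node of $S$ has a witness.

Controlling a node deletes the arcs of $G$ that enter it. The criterion of~\cite{WME} requires that the resulting graph be acyclic, and that every uncontrolled node have an in-neighbor of out-degree one in it (``Property~P''). In our terms it reads as follows.

\begin{theorem}[\cite{WME}]\label{thm:crit}
A set $I\subseteq V$ is a control set if and only if $V\setminus I$ is free.
\end{theorem}

The UGC~\cite{Khot} asserts that for every $\eta>0$ there is an alphabet size for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$. We use it only through the next two theorems.

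\begin{theorem}[Bansal and Khot~\cite{BK}; Svensson~\cite{Sve}]\label{thm:gap}
Assume the UGC and fix $\delta>0$. Given a 3SAT formula, one can compute in polynomial time an undirected graph $H$ and a digraph $D$ with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, then $H$ can be made bipartite, and $D$ can be made acyclic, by deleting at most a $\delta$ fraction of the vertices of each.
\item Otherwise, every independent set of $H$ contains at most a $\delta$ fraction of the vertices of $H$, and every acyclic induced subgraph of $D$ contains at most a $\delta$ fraction of the vertices of $D$.
\end{enumerate}
\end{theorem}

The statement about $D$ follows from the feedback vertex set part of~\cite[Thm.~1.1]{Sve}. The statement about $H$ is due to~\cite{BK}, and also follows from the other part of that theorem with $k=2$.

\begin{theorem}[\cite{KMS,KR}]\label{thm:vc}
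For every $\varepsilon>0$, minimum vertex cover is NP-hard to approximate within $\sqrt2-\varepsilon$. Under the UGC, it is NP-hard to approximate within $2-\varepsilon$.
\end{theorem}

\section{Main Results}\label{sec:main}
\subsection{Complexity Analysis}
We begin with the main hardness result.

\begin{theorem}\label{thm:hard}
Assume the UGC. For every fixed $\varepsilon>0$, it is NP-hard to approximate Problem~\ref{prob:min} within $5/2-\varepsilon$, even if the dependency graph is strongly connected.
\end{theorem}

The network in the proof consists of identical blocks, each with six large groups of nodes. A block has two solutions that control only two groups, and neighboring blocks must use different ones. For an unsatisfiable formula, we show that almost every block must control three specific groups and the equivalent of two more.

{\sl Proof of Thm.~\ref{thm:hard}.}
Fix an integer $\ell\geq1$ and $\delta\in(0,1/5)$. Given a formula, compute $H$ and $D$ as in Thm.~\ref{thm:gap}, and let $Z:=V(H)\times V(D)$. For $z,z'\in Z$, write $z\sim z'$ if the first coordinates are adjacent in $H$ and the second coordinates are equal. Write $z\Rightarrow z'$ if the first coordinates are equal and the second coordinates form an arc of $D$.

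For each $z\in Z$ create a \emph{block} of $6\ell+2$ nodes:
\[
d_0^z,\ p_0^z,\quad\text{and}\quad a_i^z,\ b_i^z,\ d_i^z,\ p_i^z,\ q_i^z,\ t_i^z\quad(i=1,\dots,\ell).
\]
We drop the superscript when only one block is involved. The indices $i,j$ always range over $\{1,\dots,\ell\}$. For all $i,j$, the graph $G$ has the following arcs.
\begin{itemize}
\item[(A1)] In each block: $d_{i-1}\to a_i$, \ $d_{i-1}\to b_i$, \ $a_i\to d_i$, \ $b_i\to d_i$.
\item[(A2)] In each block: $p_{i-1}\to p_i$, \ $p_{i-1}\to q_i$, \ $q_i\to t_i$.
\item[(A3)] In each block: $a_i\to q_j$, \ $b_i\to p_j$.
\item[(A4)] For each ordered pair with $z\sim z'$: $a_i^z\to a_j^{z'}$, \ $a_i^z\to p_j^{z'}$, \ $b_i^z\to b_j^{z'}$, \ $b_i^z\to q_j^{z'}$.
\item[(A5)] For each pair with $z\Rightarrow z'$: $t_i^z\to t_j^{z'}$.
\end{itemize}
Finally, add a \emph{hub}: a node with a self-loop and with arcs to and from every other node. The graph $G$ is strongly connected and is constructed in polynomial time. No free set contains the hub. We need two lemmas.

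\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\opt(G)\leq(2\ell+3+8\delta\ell)|Z|$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:yes}.}
Let $Z'$ be the product of the vertex sets that remain after the deletions in Thm.~\ref{thm:gap}. Then $|Z'|\geq(1-2\delta)|Z|$, and $\Rightarrow$ is acyclic on $Z'$. There is also a coloring $\chi:Z'\to\{0,1\}$ with $\chi(z)\neq\chi(z')$ whenever $z\sim z'$. Let $S$ consist of the nodes
\[
a_i^z,\ d_i^z,\ p_i^z,\ t_i^z\quad\text{if }\chi(z)=0,\qquad\qquad
b_i^z,\ d_i^z,\ q_i^z,\ t_i^z\quad\text{if }\chi(z)=1,
\]
for all $z\in Z'$ and all $i$.

No arc of type (A3) or (A4) has both ends in $S$. The arcs of types (A1) and (A2) form no cycle, and in $G[S]$ a $t$-node has arcs only to $t$-nodes. A cycle of $t$-nodes would give a closed walk of $\Rightarrow$ in $Z'$. Hence $G[S]$ is acyclic.

In a block of color $0$, the nodes $a_i,d_i,p_i,t_i$ have the witnesses $d_{i-1},a_i,p_{i-1},q_i$, respectively. Here $a_i$ is a witness because it belongs to $S$, so that its arcs of types (A3) and (A4) end outside $S$. Likewise, in a block of color $1$, the nodes $b_i,d_i,q_i,t_i$ have the witnesses $d_{i-1},b_i,p_{i-1},q_i$. Thus $S$ is free, and
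\[
\opt(G)\leq1+(6\ell+2)|Z|-4\ell(1-2\delta)|Z|\leq(2\ell+3+8\delta\ell)|Z|.
\]
This proves the lemma.~\IEEEQED

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, then $\opt(G)\geq(1-5\delta)(5\ell-1)|Z|$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:no}.}
Apply Thm.~\ref{thm:gap} to each copy of $H$ and each copy of $D$ in $Z$. It shows that a subset of $Z$ has size at most $\delta|Z|$ if it is independent for $\sim$, or if it is acyclic for $\Rightarrow$.

Let $S$ be free. If $|S|\leq1$, then its complement has at least $(6\ell+2)|Z|$ nodes. We may therefore assume that $|S|\geq2$, so the hub is not a witness. Define
\begin{align*}
Z_1&:=\{z:\text{some }a_i^z\in S\},\qquad Z_2:=\{z:\text{some }b_i^z\in S\},\qquad Z_3:=\{z:\text{some }t_i^z\in S\},\\
Z_4&:=\{z:\text{some }a_i^z\text{ is a witness for }d_i^z,\text{ and some }p_j^z\in S\},\\
Z_5&:=\{z:\text{some }b_i^z\text{ is a witness for }d_i^z,\text{ and some }q_j^z\in S\}.
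\end{align*}
The sets $Z_1$ and $Z_2$ are independent, since otherwise (A4) gives a cycle of length two in $G[S]$. The set $Z_3$ is acyclic by (A5). If $z\sim z'$ were both in $Z_4$, then a witness $a_i^z$ would have two out-neighbors $d_i^z$ and $p_j^{z'}$ in $S$. Thus $Z_4$ is independent, and by the same argument so is $Z_5$. Consequently, at least $(1-5\delta)|Z|$ blocks belong to none of the five sets.

Consider such a block. Its $3\ell$ nodes $a_i,b_i,t_i$ lie outside $S$. It suffices to find $2\ell-1$ further nodes of the block outside $S$.

\emph{Case 1: some $d_i$ belongs to $S$.} Then $a_i$ or $b_i$ is a witness for $d_i$. If $a_i$ is, then no $q_j$ is in $S$ by (A3), and no $p_j$ is in $S$ because the block is not in $Z_4$. If $b_i$ is, then no $p_j$ is in $S$ by (A3), and no $q_j$ is in $S$ because the block is not in $Z_5$. This gives $2\ell$ nodes.

\emph{Case 2: none of $d_1,\dots,d_\ell$ belongs to $S$.} This gives $\ell$ nodes. Suppose that $p_i,q_i\in S$ for some $i$. Then $p_{i-1}$ is not a witness. Every other in-neighbor of $p_i$ has arcs to all of $p_1,\dots,p_\ell$. Since $p_i$ has a witness, it is the only one of these nodes in $S$. So at most one of the $\ell$ pairs $\{p_i,q_i\}$ is contained in $S$, which gives $\ell-1$ more nodes.~\IEEEQED

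The ratio of the bounds in the two lemmas is
\[
\frac{(1-5\delta)(5\ell-1)}{2\ell+3+8\delta\ell}.
\]
It exceeds $5/2-\varepsilon$ when $\ell$ is large and $\delta$ is small. A $(5/2-\varepsilon)$-approximation algorithm would then decide 3SAT. This proves Thm.~\ref{thm:hard}.~\IEEEQED

For feedforward networks we use a simpler reduction. Two consecutive layers in it form the usual encoding of independent sets as bipartite induced matchings (see, e.g.,~\cite{CLN}). Repeating a layer in order to amortize the cost of the first one is also used, for extremal bounds, in~\cite{Fok}.

\begin{theorem}\label{thm:ffhard}
For feedforward CBNs and every fixed $\varepsilon>0$, Problem~\ref{prob:min} is NP-hard to approximate within $\sqrt2-\varepsilon$. Under the UGC, it is NP-hard to approximate within $2-\varepsilon$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:ffhard}.}
Let $H$ be a graph with $h$ vertices and with a minimum vertex cover $C$ of size $\tau\geq1$. Fix an integer $s\geq2$, and let $L:=hs$. The network has layers $0,\dots,L$. Layer $j$ contains $s$ copies $(v,1,j),\dots,(v,s,j)$ of each vertex $v$ of $H$. The nodes of layer $0$ have self-loops. For $j\geq1$, the node $(v,i,j-1)$ has arcs to $(v,i,j)$ and to all copies in layer $j$ of all neighbors of $v$.

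The copies in layers $1,\dots,L$ of the vertices outside $C$ form a free set, in which $(v,i,j)$ has the witness $(v,i,j-1)$. Hence the optimum is at most $hs+Ls\tau\leq L(s+1)\tau$.

Conversely, let $S$ be free and $j\geq1$. Let $A_j$ be the set of vertices with at least two copies in $S$ in layer $j$. Suppose that $v\in A_j$ and $(v,i,j)\in S$. A copy of a neighbor of $v$ cannot be a witness for $(v,i,j)$, so $(v,i,j-1)$ is one. Therefore no neighbor of $v$ is in $A_j$. Thus $V(H)\setminus A_j$ is a vertex cover, and layer $j$ has at least $(s-1)|V(H)\setminus A_j|$ controlled nodes.

Given the output of a $\rho$-approximation algorithm, choose the layer $j\geq1$ with the fewest controlled nodes. It yields a vertex cover of size at most $\rho\tau(s+1)/(s-1)$. Since $s$ can be any constant, Thm.~\ref{thm:vc} completes the proof.~\IEEEQED

\subsection{A Linear Programming Relaxation}
Assign a variable $y_{uw}\geq0$ to each arc $e=(u\to w)$; we also denote it by $y_e$. Define
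\[
\alpha_u:=\sum_{w\in\N_{out}(u)}y_{uw},\qquad
\beta_w:=\sum_{u\in\N_{in}(w)}y_{uw},\qquad
m:=\sum_{e\in E}y_e .
\]
Consider the linear program~(LP) that maximizes $m$ subject to
\begin{align}
\alpha_u+\beta_w-y_{uw}&\leq1&&\text{for every arc }(u\to w),\label{eq:arc}\\
\sum_{w\in C}(1-\beta_w)&\geq1&&\text{for every cycle }C.\label{eq:cyc}
\end{align}
The constraints~\eqref{eq:arc} are those of the standard relaxation of induced matching~\cite{LMV,BFR}, and~\eqref{eq:cyc} are those of feedback vertex set~\cite{ENSS}. By~\eqref{eq:arc}, all $\alpha_u$ and $\beta_w$ lie in $[0,1]$.

\begin{proposition}\label{prop:lp}
An optimal solution of the LP can be computed in polynomial time, and it satisfies $n-m\leq\opt(G)$.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:lp}.}
Once $y\geq0$ and~\eqref{eq:arc} have been checked, a violated constraint~\eqref{eq:cyc} can be found by computing a shortest cycle for the nonnegative node weights $1-\beta_w$. Hence the ellipsoid method applies.

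Let $S$ be free. For each $w\in S$ choose one witness $u$ and set $y_{uw}=1$. Set all other variables to $0$. Then $m=|S|$, the vector $\beta$ is the indicator of $S$, and $\alpha$ is the indicator of the chosen witnesses. If $(u\to w)$ is an arc with $\alpha_u=\beta_w=1$, then $u$ is the witness chosen for $w$, so $y_{uw}=1$. This gives~\eqref{eq:arc}. Acyclicity of $G[S]$ gives~\eqref{eq:cyc}.~\IEEEQED

From now on $y$ is an optimal solution. An arc $e$ is \emph{heavy} if $y_e>1/2$. Let $F$ be the set of heavy arcs, and put $\pi_e:=2y_e-1\in(0,1]$ for $e\in F$.

\begin{lemma}\label{lem:heavy}
Let $e=(u\to w)$ be heavy. Every in-neighbor $u'\neq u$ of $w$ satisfies $\alpha_{u'}\leq1-y_e$, and every out-neighbor $w'\neq w$ of $u$ satisfies $\beta_{w'}\leq1-y_e$. In particular, no two heavy arcs have the same head or the same tail.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:heavy}.}
By~\eqref{eq:arc}, $\alpha_{u'}\leq1-(\beta_w-y_{u'w})\leq1-y_e$. Hence $y_{u'w}<1/2$. The argument for $w'$ is symmetric.~\IEEEQED

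The next inequality is the core of the $3$-approximation. The quantity
\[
K:=\sum_{e=(u\to w)\in F}\pi_e(1-\beta_w)
\]
in it will pay for breaking the cycles formed by heavy arcs.

\begin{proposition}\label{prop:key}
We have
\[
\sum_{e\in F}\pi_e-\sum_{u\in V}(1-2\alpha_u)^+-K\ \geq\ 3m-2n .
\]
\end{proposition}

{\sl Proof of Prop.~\ref{prop:key}.}
Let $B$ be the undirected bipartite graph with a left and a right copy of $V$, in which each arc $(u\to w)$ becomes an edge of weight $y_{uw}$ between the left copy of $u$ and the right copy of $w$. Let $\omega_v$ be the total weight of the edges at a vertex $v$ of $B$. Thus $\omega$ equals $\alpha$ on the left and $\beta$ on the right. Since $\sum_v(2\omega_v-1)=4m-2n$ and $x=x^+-(-x)^+$, the proposition is equivalent to
\begin{equation}\label{eq:goal}
m+\sum_{e\in F}\pi_e+\sum_{w\in V}(1-2\beta_w)^+\ \geq\ \sum_{v\in V(B)}(2\omega_v-1)^++K .
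\end{equation}

Put $\xi_v:=\omega_v-1/2$, and consider the connected components of the subgraph of $B$ induced by the vertices with $\xi_v>0$. For such a component $Q$, let $y(Q)$ be the total weight of the edges of $B$ with at least one end in $Q$, and let
\[
\Delta(Q):=y(Q)-2\sum_{v\in Q}\xi_v .
\]
No edge meets two components, so
\begin{equation}\label{eq:comp}
m-\sum_{v\in V(B)}(2\omega_v-1)^+\ \geq\ \sum_Q\Delta(Q).
\end{equation}
By Lemma~\ref{lem:heavy}, the two ends of a heavy edge $e$ form an entire component, which we denote by $Q_e$. In any other component $Q$, constraint~\eqref{eq:arc} gives
\begin{equation}\label{eq:light}
\xi_v+\xi_{v'}\leq y_{vv'}\leq1/2\qquad\text{for every edge $vv'$ inside $Q$.}
\end{equation}
We claim that $\Delta(Q)\geq0$ for these other components.
\begin{itemize}
\item If $Q=\{v\}$, then $\Delta(Q)=1-\omega_v\geq0$.
\item If $Q=\{v,v'\}$, then $\Delta(Q)=1-\xi_v-\xi_{v'}-y_{vv'}\geq0$ by~\eqref{eq:light}.
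\item If $|Q|\geq3$, we distribute the weight $y(Q)$. Each vertex $v$ of degree at least two in $Q$ takes $\xi_v$ from each of its edges inside $Q$, which is possible by~\eqref{eq:light}. It receives at least $2\xi_v$. If $v$ has only one neighbor $v'$ in $Q$, then $v'$ has degree at least two in $Q$, and $v$ takes all the weight left on its edges in $B$. It receives $1/2+\xi_v-\xi_{v'}$, which is at least $2\xi_v$ by~\eqref{eq:light}.
\end{itemize}
This proves the claim.

For a heavy arc $e=(u\to w)$ we have $y(Q_e)=\alpha_u+\beta_w-y_e$. Therefore
\begin{equation}\label{eq:Qe}
\Delta(Q_e)+\pi_e=1+y_e-\alpha_u-\beta_w\ \geq\ \pi_e(1+y_e-\alpha_u-\beta_w),
\end{equation}
where the inequality uses~\eqref{eq:arc} and $\pi_e\leq1$. Moreover, the other arcs leaving $u$ have total weight $\alpha_u-y_e$, and by Lemma~\ref{lem:heavy} each of their heads $w'$ satisfies $1-2\beta_{w'}\geq\pi_e$. Since $\beta\leq1$ and heavy arcs have distinct tails,
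\begin{equation}\label{eq:low}
\sum_{w\in V}(1-2\beta_w)^+\ \geq\sum_{(u\to w)\in E}y_{uw}(1-2\beta_w)^+\ \geq\sum_{e=(u\to w)\in F}\pi_e(\alpha_u-y_e).
\end{equation}
The right-hand side of~\eqref{eq:Qe}, summed over $F$, and the right-hand side of~\eqref{eq:low} add up to $K$. Together with~\eqref{eq:comp} and the claim, this yields~\eqref{eq:goal}.~\IEEEQED

\subsection{Efficient Approximation Algorithms}
Algorithm~\ref{alg:three} selects the arcs whose weight exceeds a threshold and uses their tails as witnesses. It controls the tail of every other arc that enters a selected head. Only disjoint cycles then remain to be broken.

\begin{algorithm}
\caption{A $3$-approximation for Problem~\ref{prob:min}}\label{alg:three}
\begin{algorithmic}[1]
\State compute an optimal solution $y$ of the LP
\For{$\theta\in\{1/2\}\cup\{y_e:e\in F\}$}
\State $F_\theta\gets\{e:y_e>\theta\}$, and $W_\theta\gets$ the set of heads of the arcs in $F_\theta$
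\State $T_\theta\gets$ the set of tails of the arcs in $E\setminus F_\theta$ whose head is in $W_\theta$
\State $R_\theta\gets$ the lowest-numbered node of each cycle formed by arcs of $F_\theta$
\State $S_\theta\gets W_\theta\setminus(T_\theta\cup R_\theta)$
\EndFor
\State \Return the complement of a largest $S_\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
For every CBN, Algorithm~\ref{alg:three} returns in polynomial time a control set of size at most $3(n-m)\leq3\opt(G)$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:three}.}
By Lemma~\ref{lem:heavy}, the heavy arcs form node-disjoint paths and cycles. Together with Prop.~\ref{prop:lp}, this shows that the running time is polynomial. Define $S_\theta$ as in the algorithm for every $\theta\in[1/2,1]$. Each of these sets is examined by the algorithm.

We first check that $S_\theta$ is free. Let $w\in S_\theta$ be the head of $(u\to w)\in F_\theta$. By Lemma~\ref{lem:heavy}, every other out-neighbor $w'$ of $u$ has $\beta_{w'}<1/2$, and so is not in $W_\theta$. Thus $u$ is a witness for $w$. Since $S_\theta$ avoids $T_\theta$, all arcs of $G[S_\theta]$ belong to $F_\theta$. Since it avoids $R_\theta$, they form no cycle.

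Now choose $\theta$ uniformly from $[1/2,1]$. A heavy arc $e$ lies in $F_\theta$ with probability $\pi_e$, so $\Ex|W_\theta|=\sum_{e\in F}\pi_e$. If $u\in T_\theta$, then $\alpha_u<1-\theta$ by Lemma~\ref{lem:heavy}. Hence $\Ex|T_\theta|\leq\sum_u(1-2\alpha_u)^+$. A cycle $C$ of heavy arcs is contained in $F_\theta$ with probability
\[
\min_{e\in C}\pi_e\ \leq\sum_{e=(u\to w)\in C}\pi_e(1-\beta_w),
\]
where the inequality follows from~\eqref{eq:cyc}. These cycles are disjoint, so $\Ex|R_\theta|\leq K$. Prop.~\ref{prop:key} now gives $\Ex|S_\theta|\geq3m-2n$. Therefore $n-|S_\theta|\leq3(n-m)$ for some $\theta$.~\IEEEQED

In a feedforward network, every set of nodes without self-loops is acyclic. This permits a different rounding, Algorithm~\ref{alg:ff}. It uses the observation, found in the work of Faudree et al.~\cite{FGST}, that a minimal set dominating one side of a bipartite graph yields an induced matching.

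\begin{algorithm}
\caption{A $(1+\sqrt2)$-approximation for feedforward CBNs}\label{alg:ff}
\begin{algorithmic}[1]
\State compute an optimal solution $y$ of the LP
\For{$\sigma\in\{1\}\cup\{\alpha_u:\alpha_u>0\}$}
\State $A_\sigma\gets\{u:\alpha_u\geq\sigma\}$, and $P_\sigma\gets\{w:\beta_w>0,\ \N_{in}(w)\cap A_\sigma\neq\emptyset\}$
\State $Y_\sigma\gets$ an inclusion-minimal subset of $A_\sigma$ that meets $\N_{in}(w)$ for every $w\in P_\sigma$
\State for each $u\in Y_\sigma$, pick $w_u\in P_\sigma$ with $\N_{in}(w_u)\cap Y_\sigma=\{u\}$
\State $S'_\sigma\gets\{w_u:u\in Y_\sigma\}$
\EndFor
\State \Return the complement of a largest $S'_\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ffalg}
For every feedforward CBN, Algorithm~\ref{alg:ff} returns in polynomial time a control set of size at most $(1+\sqrt2)\opt(G)$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:ffalg}.}
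The set $Y_\sigma$ is found by deleting redundant nodes one at a time. We make all choices according to a fixed order of the nodes. Then $S'_\sigma$ depends only on $A_\sigma$, so the algorithm examines $S'_\sigma$ for every $\sigma\in(0,1]$.

The nodes $w_u$ exist by the minimality of $Y_\sigma$. They are distinct, and $u$ is a witness for $w_u$. By~\eqref{eq:cyc}, a node with $\beta_w>0$ has no self-loop. Hence $S'_\sigma$ is free.

Put $f_\sigma(\beta):=(1-(1-\beta)/\sigma)^+$. For an arc $(u\to w)$ with $u\in A_\sigma$, constraint~\eqref{eq:arc} gives
\[
f_\sigma(\beta_w)\leq\Big(1-\frac{1-\beta_w}{\alpha_u}\Big)^+\leq\frac{y_{uw}}{\alpha_u}.
\]
So the values $f_\sigma(\beta_w)$ sum to at most one over the out-neighbors of any $u\in Y_\sigma$. These out-neighborhoods cover $P_\sigma$, and thus
\begin{equation}\label{eq:dom}
|S'_\sigma|=|Y_\sigma|\ \geq\sum_{w\in P_\sigma}f_\sigma(\beta_w)\ \geq\sum_{\substack{(u\to w):\ y_{uw}>0,\\ \alpha_u\geq\sigma}}\frac{y_{uw}}{\beta_w}f_\sigma(\beta_w).
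\end{equation}

Let $\kappa:=1/\sqrt2$, $\sigma_0:=\sqrt2-1$ and $r:=1+2\kappa=1+\sqrt2$. Then
\[
\frac{\kappa}{\sigma_0}=1+\kappa,\qquad\frac{\kappa}{2\sigma_0^2}=1+\frac{3\kappa}2 .
\]
By the first identity, $\kappa/\sigma^2$ is a probability density on $[\sigma_0,1]$. Draw $\sigma$ from it. We claim that for all $\alpha,\beta\in(0,1]$,
\begin{equation}\label{eq:int}
\alpha\,\Ex\big[\mathbf 1_{\{\sigma\leq\alpha\}}f_\sigma(\beta)\big]\ \geq\ r\alpha\beta-\kappa(\alpha+\beta).
\end{equation}
If $\alpha<\sigma_0$, then $\kappa/\alpha+\kappa/\beta>r$, so the right-hand side is negative. Otherwise, put $b:=1-\beta$. The left-hand side is at least
\begin{align*}
\alpha\int_{\sigma_0}^{\alpha}\Big(1-\frac b\sigma\Big)\frac{\kappa}{\sigma^2}\,d\sigma
&=(1+\kappa)\alpha-\kappa-\Big(1+\frac{3\kappa}2\Big)\alpha b+\frac{\kappa b}{2\alpha}\\
&\geq(1+\kappa)\alpha-\kappa-r\alpha b+\kappa b\\
&=r\alpha\beta-\kappa(\alpha+\beta),
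\end{align*}
where we used $1/\alpha\geq2-\alpha$. This proves~\eqref{eq:int}.

Combining~\eqref{eq:dom} and~\eqref{eq:int} gives
\[
\Ex|S'_\sigma|\ \geq\sum_{(u\to w):\ y_{uw}>0}y_{uw}\Big(r-\frac\kappa{\alpha_u}-\frac\kappa{\beta_w}\Big)\ \geq\ rm-2\kappa n .
\]
Hence $n-|S'_\sigma|\leq r(n-m)\leq r\opt(G)$ for some $\sigma$.~\IEEEQED

\subsection{An Exact Algorithm for Few Control Inputs}
If a control set is small, then few nodes have two uncontrolled out-neighbors. A bounded search tree can locate these nodes, and the remaining cycles are then easy to break.

\begin{theorem}\label{thm:fpt}
Given a CBN and an integer $0\leq c\leq n$, one can find a control set of size at most $c$, or determine that there is none, in time $10^c n^{O(1)}$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:fpt}.}
Build a search tree of pairs $(I,J)$ of node sets, with root $(\emptyset,\emptyset)$. If some $u\notin J$ has two distinct out-neighbors $w,w'\notin I$, pick one such triple and create the children
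\[
(I\cup\{w\},J),\qquad(I\cup\{w'\},J),\qquad(I,J\cup\{u\}).
\]
Discard a child if either of its sets has more than $c$ elements. If there is no such $u$, call the pair \emph{terminal}.

For a terminal pair, let $I':=I\cup\{w:\N_{in}(w)\subseteq J\}$. Every node outside $J$ has at most one out-neighbor outside $I'$. This has two consequences. First, every node outside $I'$ has a witness with respect to $V\setminus I'$, and hence with respect to any subset of $V\setminus I'$ containing that node. Second, the cycles of $G-I'$ that avoid $J$ are node-disjoint. Let $R$ contain one node from each of them. For every $Y\subseteq J$ with $|I|+|Y|\leq c$, use Thm.~\ref{thm:crit} to test whether $I'\cup R\cup Y$ is a control set of size at most $c$.

Suppose that there is a control set $I^*$ with $|I^*|\leq c$. We show that some test succeeds. Let $J^*$ be the set of nodes with at least two out-neighbors outside $I^*$. There are at least $n-|I^*|$ witnesses with respect to $V\setminus I^*$, and none is in $J^*$, so $|J^*|\leq c$. If a non-terminal pair satisfies $I\subseteq I^*$ and $J\subseteq J^*$, then so does one of its children. Hence some terminal pair satisfies both inclusions. For this pair $I'\subseteq I^*$, since a node whose in-neighbors all lie in $J^*$ has no witness.

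From each $v\in I^*\setminus I'$, walk along arcs of $G-I'$ until a node of $J$ is reached, possibly $v$ itself. The walk is uniquely determined, though it may get stuck or never reach $J$. Let $Y$ be the set of nodes of $J$ reached in this way. Every cycle of $G-I'$ contains a node $v\in I^*\setminus I'$, and the walk from $v$ follows that cycle. If the cycle meets $J$, then it meets $Y$. If it avoids $J$, then the walk from $v$ contributes nothing to $Y$. Since the cycles of the second kind are disjoint, $|R|+|Y|\leq|I^*\setminus I'|$. Thus $I'\cup R\cup Y$ is a control set of size at most $c$, and it is tested.

To bound the running time, give the pair $(I,J)$ the weight $(1/5)^{|I|}(3/5)^{|J|}$. The children of a pair have total weight at most that of the pair. So each of the at most $2c+1$ levels of the tree has at most $(25/3)^c$ pairs, and the terminal pairs have total weight at most one. The weight of a terminal pair equals
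\[
\sum_{Y\subseteq J}5^{-|I|-|Y|}\,2^{-|J|},
\]
and every tested $Y$ contributes at least $10^{-c}$ to this sum. Hence there are at most $10^c$ tests.~\IEEEQED

Under the Exponential Time Hypothesis, the factor $10^c$ cannot be replaced by $2^{o(c)}$. Indeed, the reduction of~\cite{WME} turns a dominating set instance $(V,E)$ into a CBN with $|V|+|E|$ nodes, and under that hypothesis the dominating set problem cannot be solved in time $2^{o(|V|+|E|)}$~\cite[Ch.~14]{Cyg}.

\section{Conclusions}\label{sec:con}
Minimal controllability of CBNs can be approximated within a constant factor. Assuming the UGC and P$\neq$NP, the infimum of the achievable ratios lies in $[5/2,3]$ for general networks and in $[2,1+\sqrt2]$ for feedforward networks. Both algorithms also compute the lower bound $n-m$, which certifies the quality of their output on each instance. Complementing all variables transfers the results to disjunctive networks.

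We have not determined the exact threshold in either class. A natural first step would be to find the integrality gap of the relaxation~\eqref{eq:arc}--\eqref{eq:cyc}. Our analysis charges the cost of controlling one node to other nodes, so it does not cover actuators with different costs, and that version would also be worth studying.

\end{document}
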